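\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\a{\mathbf{a}}\def\bb{\mathbf{b}}\def\cc{\mathbf{c}}\def\e{\mathbf{e}}
\def\h{\mathbf{h}}\def\p{\mathbf{p}}\def\bt{\mathbf{t}}\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}\def\w{\mathbf{w}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}
\def\z{\mathbf{z}}\def\A{\mathbf{A}}\def\M{\mathcal{M}}
\def\real{\mathbb{R}}\def\E{\mathbb{E}}\def\Prob{\mathbb{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Weighted $\ell_1$ on the simplex: Exact Delaunay recovery\\ from an optimal number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tasissa, Tankala and Ba showed that a distance-weighted $\ell_1$ program finds the barycentric coordinates of a point of $\real^d$ in the Delaunay triangulation of a dictionary. Their program reads all $d$ coordinates of the point. We prove that the same exact recovery is possible from a number of linear measurements set by the intrinsic dimension. Suppose the atoms are a large random sample of a compact $r$-dimensional manifold. With probability tending to one, $2r+1$ Gaussian measurements and one linear program recover every point of every local Delaunay simplex, however degenerate the simplex is. With $r+1$ measurements, recovery is exact outside a vanishing fraction of the manifold. Neither number can be lowered in general, for any measurement matrix and any decoder. For arbitrary dictionaries we give a necessary and sufficient null space condition, which contains the original theorem, and a non-asymptotic measurement bound that does not involve $d$.
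\end{abstract}

\section{Introduction}
Compressive sensing (CS) aims to determine a sparse vector from few linear equations by a tractable program. Let $\A=[\a_1,\dots,\a_m]\in\real^{d\times m}$ be a dictionary and let $\Delta^m$ be the probability simplex. The $\ell_1$ norm is constant on $\Delta^m$, and Tasissa, Tankala and Ba \cite{source} replace it by
\[
\ell_{W,1}(\x)=\sum_{j=1}^m x_j\|\A\x-\a_j\|^2 .
\]
Their main theorem \cite[Theorem 2]{source} concerns atoms with a unique Delaunay triangulation and a point $\y$ in their convex hull. It states that the solution of
\begin{equation}\label{eq:source}
\min_{\x\in\Delta^m}\ \ell_{W,1}(\x)\quad\text{s.t.}\quad \A\x=\y
\end{equation}
is supported on the Delaunay simplex containing $\y$. No restricted isometry or coherence assumption is needed.

This guarantee is tied to the ambient dimension: it uses $d$ equations and allows $d+1$ nonzero coefficients. In the motivating application the atoms lie on a manifold of dimension $r\ll d$, and one would like both numbers to depend only on $r$. We therefore ask when the theorem survives if only $\bb=\Phi\y$ is observed, where $\Phi\in\real^{n\times d}$ and $n\ll d$. Some restriction is necessary, since $\Phi$ is not injective on a $d$-simplex when $n<d$. On a manifold we restrict to \emph{local} simplices, those with a small empty circumscribing sphere. They support all the codes that the penalized program of \cite{source} assigns to points of the manifold (Section \ref{sec:app}).

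\textbf{Related work}: The link between \eqref{eq:source} and Delaunay triangulations goes back to the lifting of points to a paraboloid \cite{es,rajan}. The theorem of \cite{source} was complemented by a stability bound in \cite{kds}. Mueller, Murphy and Tasissa \cite{mmt} extended it to lower-dimensional faces and to the penalized program, whose solutions they show to be $(d+1)$-sparse; see also \cite{abadie}. These works all observe $\y$ in full.

For compressed observations and a redundant dictionary, the guarantees of \cite{rsv} require a restricted isometry property, which a dense sample of a manifold does not have. M\"arz, Boyer, Kahn and Weiss \cite{marz} avoid it by bounding the Gaussian width of a polyhedral cone through its angle and its number of generators. Our Theorem \ref{thm:general} uses a width estimate of that kind, together with a summation over distance scales as in \cite{indyk}.

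Random matrices embed manifolds stably once $n$ exceeds a multiple of $r$, up to logarithmic terms \cite{bw,ew}. Iwen and Maggioni \cite{iwen} give a decoder with accuracy $\delta$ that uses a piecewise linear model of the manifold and on the order of $r\log(1/\delta)$ measurements. We borrow their first step, a nearest neighbor search in measurement space. The numbers $2r+1$ and $r+1$ are the known thresholds for injectivity \cite{whitney} and almost sure injectivity \cite{alberti,bgs} of a generic linear map on an $r$-dimensional set. Injectivity does not imply that a given convex program succeeds. Finally, nearly degenerate simplices are a familiar obstacle in Delaunay-based manifold reconstruction, where they are removed by weighting the sample \cite{bg}. Here they are kept, and recovered along with the others.

\textbf{Contributions}: Our main result, Theorem \ref{thm:main}, shows that weighted $\ell_1$ minimization attains both injectivity thresholds, with no logarithmic factor, for atoms sampled from a manifold. For local codes, the $d$ equations of \eqref{eq:source} become $2r+1$, or $r+1$ if a vanishing fraction of failures is allowed, and the sparsity bound $d+1$ becomes $2r+1$. Theorem \ref{thm:lower} shows that both measurement counts are optimal. For arbitrary dictionaries, Theorem \ref{thm:nsp} extends the theorem of \cite{source} from $\Phi=I$ to every $\Phi$, and Theorem \ref{thm:general} turns it into a dimension-free bound on $n$.

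\section{Proposed Method}
The atoms are distinct points of $\real^d$. Norms are Euclidean, $\|\Phi\|$ is the operator norm, and $B(\z,s)$ is a closed ball. A \emph{Gaussian} matrix has independent standard normal entries.

\begin{definition}
The \emph{power} of $\a_j$ with respect to the sphere with center $\cc$ and radius $R$ is $\pi_j=\|\a_j-\cc\|^2-R^2$. The sphere is \emph{empty} if all $\pi_j\ge0$, and its \emph{contact set} is $S=\{j:\pi_j=0\}$. A vector $\x^*\in\Delta^m$ is an \emph{$\alpha$-local code} if it is supported in the contact set of an empty sphere of radius at most $\alpha$.
\end{definition}

Thus $\alpha$-local codes are the barycentric coordinates of the points of the alpha complex \cite{em}. For large $\alpha$ this is the whole Delaunay triangulation.

Given $\bb=\Phi\A\x^*$, the direct analogue of \eqref{eq:source} is
\begin{equation}\label{eq:P}
\min_{\x\in\Delta^m}\ \ell_{W,1}(\x)\quad\text{s.t.}\quad\Phi\A\x=\bb .
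\end{equation}
Now $\A\x$ varies over the feasible set, so the objective is concave and no longer linear. We obtain a linear program by measuring distances from a fixed \emph{anchor} $\p\in\real^d$:
\begin{equation}\label{eq:LP}
\min_{\x\in\Delta^m}\ \sum_j x_j\|\p-\a_j\|^2\quad\text{s.t.}\quad\Phi\A\x=\bb .
\end{equation}
Our decoder takes for $\p$ an atom minimizing $\|\Phi\a_j-\bb\|$ and solves \eqref{eq:LP} once. It uses only $\A$, $\Phi$ and $\bb$, and it computes no triangulation.

\begin{definition}
The code $\x^*$ is \emph{recovered} if it is the unique solution of \eqref{eq:P} and also the unique solution of \eqref{eq:LP} for every atom $\p$ minimizing $\|\Phi\p-\bb\|$.
\end{definition}

Fix an empty sphere $(\cc,R)$ whose contact set $S$ is nonempty and indexes affinely independent atoms, and let $\z$ be one of these atoms. Let $L$ be the span of $\{\a_j-\z:j\in S\}$ and let $P$ be the orthogonal projection onto $L^\perp$. Put
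\begin{equation}\label{eq:K}
\vv_j=\frac{2P(\a_j-\z)}{\pi_j}\quad(j\notin S),\qquad K=\conv\big(\{\mathbf 0\}\cup\{\vv_j:j\notin S\}\big).
\end{equation}
For $\rho>0$ consider the null space condition
\begin{equation}\label{eq:NS}
\text{no unit vector }\h\in\ker\Phi\text{ satisfies }P\h\in\rho K. \tag{NS$_\rho$}
\end{equation}

\begin{theorem}\label{thm:nsp}
Condition \eqref{eq:NS} holds if and only if, for every $\x^*\in\Delta^m$ supported in $S$ and every $\p\in B(\cc,\rho)$, the unique solution of \eqref{eq:LP} with $\bb=\Phi\A\x^*$ is $\x^*$.
\end{theorem}

\begin{proof}
Let $\x$ be feasible and put $\h=\A(\x-\x^*)\in\ker\Phi$. The quantity $\|\p-\a_j\|^2-\pi_j+2\langle\p-\cc,\a_j\rangle$ does not depend on $j$, so
\begin{equation}\label{eq:diff}
\sum_j(x_j-x_j^*)\|\p-\a_j\|^2=\sum_{j\notin S}x_j\pi_j-2\langle\p-\cc,\h\rangle .
\end{equation}
Assume \eqref{eq:NS} and suppose that \eqref{eq:diff} is at most zero. Then $\sum_jx_j\pi_j\le2\rho\|\h\|$. If $\h\ne\mathbf0$, then
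\[
\frac{P\h}{\|\h\|}=\sum_{j\notin S}\frac{x_j\pi_j}{2\|\h\|}\,\vv_j\in\rho K,
\]
which is excluded. Hence $\h=\mathbf0$ and $\x$ is supported in $S$. Affine independence gives $\x=\x^*$.

Conversely, let $\h\in\ker\Phi$ be a unit vector with $P\h=\rho\sum_{j\notin S}\theta_j\vv_j$, where $\theta_j\ge0$ and $\sum\theta_j\le1$. Put $\xi_j=2\rho\theta_j/\pi_j$ for $j\notin S$. Since $\h-\sum_{j\notin S}\xi_j(\a_j-\z)\in L$, we can choose $\xi_j$ for $j\in S$ so that $\sum_j\xi_j=0$ and $\A\xi=\h$. If $\x^*$ has support exactly $S$, then $\x^*+t\xi$ is feasible for small $t>0$. With $\p=\cc+\rho\h$, the difference \eqref{eq:diff} equals $2\rho t(\sum\theta_j-1)\le0$.
\end{proof}

For $\Phi=I$ the condition holds for every $\rho$, and the choice $\p=\y$ gives \cite[Theorem 2]{source} and \cite[Theorem 1]{mmt}. The next lemma reduces \eqref{eq:P} to \eqref{eq:LP}. It rests on the identity
\begin{equation}\label{eq:var}
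\sum_jx_j\|\p-\a_j\|^2=\ell_{W,1}(\x)+\|\p-\A\x\|^2\qquad(\x\in\Delta^m),
\end{equation}
which is also the basis of the proof in \cite{source}.

\begin{lemma}\label{lem:anchor}
Let $\x^*\in\Delta^m$ be supported in the contact set of a sphere $(\cc,R)$, and let $\y=\A\x^*$. Then $\y$ is within $R$ of $\cc$ and within $R$ of some atom. Every solution $\hat\x$ of \eqref{eq:P} solves \eqref{eq:LP} with the anchor $\hat\p=\A\hat\x$, and some atom $\a_l$ satisfies
\[
\|\a_l-\hat\p\|\le R,\qquad \sum_j\hat x_j\|\a_j-\a_l\|^2\le2R^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:var}, $\ell_{W,1}(\x^*)+\|\cc-\y\|^2=R^2$, which gives the first assertion. For feasible $\x$ we have $\sum_jx_j\|\hat\p-\a_j\|^2\ge\ell_{W,1}(\x)\ge\ell_{W,1}(\hat\x)$, with equality at $\hat\x$. Since $\ell_{W,1}(\hat\x)\le R^2$, some atom $\a_l$ is within $R$ of $\hat\p$. The last inequality is \eqref{eq:var} with $\p=\a_l$.
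\end{proof}

To prove that $\x^*$ is recovered, it therefore suffices to verify \eqref{eq:NS} and to place both kinds of anchor, the decoder's atom and $\hat\p$, in $B(\cc,\rho)$.

\section{Arbitrary Dictionaries}
Keep the sphere of Theorem \ref{thm:nsp}, with $R>0$, and let $k=|S|$. Choose $\kappa>0$ and $D\ge1$ such that
\[
\pi_j\ge2\kappa R\,\|P(\a_j-\z)\|\ \text{ for all }j,\qquad
\#\{j:\a_j\in B(\cc,tR)\}\le t^D\ \text{ for all }t\ge2 .
\]
Such a margin $\kappa$ always exists. For $m\ge2$ one may always take $D=\log_2m$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following property. If $\Phi$ is Gaussian and
\[
n\ge C\big(k+(1+\kappa^{-2})D\big),
\]
then with probability at least $1-Ce^{-n/C}$ every $\x^*\in\Delta^m$ supported in $S$ is recovered.
\end{theorem}

\begin{proof}
Let $\Psi=\Phi/\sqrt n$ and $s_j=\max(2,\|\a_j-\cc\|/R)$. For $i\ge1$ the set $G_i=\{j:2^i\le s_j<2^{i+1}\}$ has at most $2^{2iD}$ elements. So $\sum_js_j^{-n/4}\le2^{1-n/8}$ when $n\ge16D$.

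The Chernoff bound for a $\chi^2_n$ variable at level $u^2n$ is $(ue^{(1-u^2)/2})^n$ in either tail. Hence, for fixed $\w\neq\mathbf0$ and $t\ge1$, the ratio $\|\Psi\w\|/\|\w\|$ lies outside $[1/(2t),2t]$ with probability at most $2t^{-n}$. By a union bound, with probability at least $1-C2^{-n/8}$ we have for all $j,l$
\[
\frac{\|\a_j-\cc\|}{2s_j^{1/4}}\le\|\Psi(\a_j-\cc)\|\le2s_j^{1/4}\|\a_j-\cc\|,\qquad
\|\Psi(\a_j-\a_l)\|\le2(s_js_l)^{1/4}\|\a_j-\a_l\| .
\]
On this event $\|\Psi(\a_j-\cc)\|\le3R$ for $j\in S$, and so $\|\Psi(\y-\cc)\|\le3R$. The decoder's atom $\a_l$ therefore satisfies $\|\Psi(\a_l-\y)\|\le6R$. For the atom $\a_l$ of Lemma \ref{lem:anchor}, put $\delta_j=\|\a_j-\a_l\|/R$. Then $s_j\le s_l(1+\delta_j)$ and $\sum\hat x_j\delta_j^2\le2$, so
\[
\|\Psi(\a_l-\y)\|\le\sum_j\hat x_j\|\Psi(\a_l-\a_j)\|\le2\sqrt{s_l}\,R\sum_j\hat x_j(\delta_j+\delta_j^2)\le7\sqrt{s_l}\,R .
\]
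In both cases $\|\Psi(\a_l-\cc)\|\le10\sqrt{s_l}R$. If $s_l>2$, this norm is also at least $s_l^{3/4}R/2$, so $s_l\le20^4$. All anchors thus lie in $B(\cc,\rho)$ with $\rho=(20^4+1)R$.

It remains to check \eqref{eq:NS}. Let $H$ be the set of unit vectors $\h$ with $P\h\in\rho K$, and let $w(H)=\E\sup_{\h\in H}\langle\mathbf g,\h\rangle$ with $\mathbf g$ standard normal. For $j\notin S$ we have $\|\vv_j\|\le1/(\kappa R)$. If $j\in G_i$ with $i\ge2$, we also have $\|\vv_j\|\le2/(\|\a_j-\cc\|-R)\le2^{2-i}/R$. Splitting $\h$ along $L\oplus L^\perp$ and bounding the Gaussian maximum over each $G_i$ gives
\[
w(H)\le\sqrt k+C\Big(\kappa^{-1}\sqrt D+\sum_{i\ge2}2^{-i}\sqrt{iD}\Big)\le\sqrt k+C'(1+\kappa^{-1})\sqrt D .
\]
Gordon's theorem \cite{gordon} states that $\inf_{\h\in H}\|\Phi\h\|\ge\sqrt{n-1}-w(H)-u$ with probability at least $1-e^{-u^2/2}$. Taking $u=\sqrt n/4$ completes the proof.
\end{proof}

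For orthonormal atoms and $k\ge2$, the center $\cc=\sum_{j\in S}\a_j$ allows $\kappa=k^{-1/2}$, and we obtain the familiar rate $k\log m$.

\section{Dictionaries on a Manifold}
We now remove the margin and find the exact number of measurements. Let $\M\subset\real^d$ be a compact $C^2$ submanifold without boundary, of dimension $1\le r<d$ and not necessarily connected. Let $\mu$ be a probability measure on $\M$ whose density lies between two positive constants. The atoms are independent samples from $\mu$, and $\Phi$ is Gaussian and independent of them. We fix $\M,\mu,n$ and let $m\to\infty$. The scale $\alpha=\alpha_m$ is any sequence with
\[
m\alpha^r/\log m\to\infty,\qquad m\alpha^r=m^{o(1)},
\]
for instance $\alpha=(m^{-1}\log^2m)^{1/r}$. The covering radius $\varepsilon=\max_{\z\in\M}\min_j\|\z-\a_j\|$ is at most $C(m^{-1}\log m)^{1/r}=o(\alpha)$ with probability tending to one, by a union bound over a net of $\M$.

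\begin{definition}
The \emph{failure fraction} is the outer $\mu$-measure of the set of $\z\in\M$ for which some $\alpha$-local code $\x^*$ with $\|\A\x^*-\z\|\le\alpha$ is not recovered.
\end{definition}

\begin{theorem}\label{thm:main}
In this setting the following hold.
\begin{enumerate}
\item[(a)] If $n\ge2r+1$, then with probability tending to one every $\alpha$-local code is recovered and has at most $2r+1$ nonzero entries.
\item[(b)] If $n\ge r+1$, then the failure fraction tends to zero in probability.
\end{enumerate}
\end{theorem}

The difficulty in (a) is that some of the roughly $m$ local simplices are very thin or have other atoms almost on their spheres. We show that failure near a given atom requires $n-r$ coincidences, each of probability about $m^{-1/r}$. A coincidence may come from the atoms or from $\Phi$, so the two sources of randomness are treated together.

Put
\[
\beta=5^r\alpha,\qquad N=m\beta^r=m^{o(1)},\qquad\rho=\beta\log m .
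\]
From now on $m$ is large, and constants $C$ may depend on $\M,\mu,d,n$ but not on $m$. By compactness there is $\delta_0>0$ such that every $\z\in\M$ has a chart $\psi_\z(\bt)=\z+\bt+\phi_\z(\bt)\in\M$, defined for $\|\bt\|\le\delta_0$ in the tangent space $T_\z$, whose image contains $\M\cap B(\z,\delta_0)$. Here $\phi_\z$ takes values in $T_\z^\perp$, vanishes at $\mathbf0$ together with its derivative, and has $\|D^2\phi_\z\|\le C$. Given $\z$, we write
\begin{equation}\label{eq:split}
\a_j-\z=\bt_j+\nu_j,\qquad \bt_j\in T_\z,\quad\nu_j\in T_\z^\perp,\quad\|\nu_j\|\le C\|\a_j-\z\|^2 .
\end{equation}
Call $\a_j$ \emph{near} if $\|\a_j-\z\|\le4\beta$. For fixed $\z$, the law of $\bt_j$ restricted to this event has density at most $C$.

\subsection{Three lemmas}

\begin{lemma}\label{lem:band}
\textup{(i)} Let $r\ge2$ and fix $\z\in\M$. If $F$ is a $C^2$ function on $\{\bt\in T_\z:\|\bt\|\le4\beta\}$ with Hessian at least $I$, then for all $\delta\ge0$
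\[
\Prob\big(\a_j\text{ is near and }|F(\bt_j)|\le\delta\big)\le C\beta^{r-2}\delta .
\]
The same bound holds with $F(\bt_j)$ replaced by the power $\pi_j$ for a fixed sphere through $\z$ of radius at most $\beta$.

\textup{(ii)} If $r=1$, there is $\tau>0$ such that no sphere of radius less than $\tau$ contains three points of $\M$.
\end{lemma}

\begin{proof}
(i) Use polar coordinates about the minimizer of $F$ on the ball. Along each ray, the derivative at distance $s$ satisfies $F'(s)\ge s$. Hence
\[
\int_{|F|\le\delta}s^{r-1}\,ds\le(8\beta)^{r-2}\int_{|F|\le\delta}F'(s)\,ds\le2\delta(8\beta)^{r-2}.
\]
For the power take $F(\bt)=\|\psi_\z(\bt)-\cc\|^2-R^2$, whose Hessian is at least $(2-C\beta)I$.

(ii) Three points of $\M$ on a sphere of radius less than $\delta_0/2$ lie in one chart, with parameters $t_1<t_2<t_3$. By the error bound for linear interpolation, the height of their triangle at the middle point is at most $C(t_2-t_1)(t_3-t_2)$. The circumradius is the product of the two sides at that point divided by twice the height, so it is at least $1/(2C)$.
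\end{proof}

Call $S$ a \emph{Gabriel face} if it indexes at least $r+1$ affinely independent atoms whose smallest circumscribing sphere is empty, has contact set $S$, and has radius at most $\beta$. This sphere is a function of the atoms of $S$ alone.

\begin{lemma}\label{lem:gabriel}
Almost surely on the event $\varepsilon\le\alpha$, every $\alpha$-local code is supported in a Gabriel face.
\end{lemma}

\begin{proof}
Consider an empty sphere with center $\cc$ and radius at most $s\in[\alpha,\beta]$ whose contact atoms span an affine space of dimension less than $r$. Let $\z$ be a contact atom. Choose a unit vector $\uu\in T_\z$ orthogonal to that space, with $\langle\uu,\cc-\z\rangle\ge0$. For the sphere through $\z$ centered at $\cc+t\uu$, the power of $\a_j$ is $\pi_j-2t\langle\uu,\a_j-\z\rangle$, so contact atoms stay in contact.

At $t=4s$ the radius is at least $4s$. The atom closest to $\psi_\z(4s\uu)$ is within $s+Cs^2+\varepsilon<4s$ of the center, so this sphere is not empty. Stopping at the last $t$ for which the sphere is empty, we gain a contact atom outside the previous affine span, and the radius is at most $5s$.

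After at most $r$ such steps, the support of the code lies in the contact set of an empty sphere of radius at most $\beta$, and this set has affine dimension at least $r$. Among the empty spheres through these atoms take one of least radius, and let $S$ be its contact set. Its center lies in the affine span of $S$, since otherwise a small move toward that span would give a smaller empty sphere. It is therefore the smallest circumscribing sphere of any affine basis of $S$. If $S$ were affinely dependent, some atom would lie on a sphere of radius at most $\beta$ determined by other atoms. By Lemma \ref{lem:band} this has probability zero.
\end{proof}

Below, $\|\w_1\wedge\dots\wedge\w_q\|$ is the $q$-dimensional volume of the parallelepiped spanned by $\w_1,\dots,\w_q$.

\begin{lemma}\label{lem:wedge}
Let $L\subset\real^d$ be a fixed subspace with $q=n-\dim L\ge1$, and let $P$ project onto $L^\perp$. Let $W\subset L^\perp$ be a fixed finite set and $K'=\conv(\{\mathbf0\}\cup W)$. The probability that some unit vector $\h\in\ker\Phi$ has $P\h\in\rho K'$ is at most
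\[
C\rho^q\sum_{\{\w_1,\dots,\w_q\}\subset W}\|\w_1\wedge\dots\wedge\w_q\| .
\]
\end{lemma}

\begin{proof}
Take an orthonormal basis adapted to $L\oplus L^\perp$. Such an $\h$ has $\langle\e,\h\rangle\ge d^{-1/2}$ for one of the $2d$ signed basis vectors $\e$, so it suffices to treat one $\e$. Let $L_0=L\cap\e^\perp$, and let $Q$ project onto $(L+\real\e)^\perp$. After rescaling, $\h=\e+\h_0+Q\h$ with $\h_0\in L_0$ and $Q\h\in\sqrt d\rho\,QK'$.

Condition on the restriction of $\Phi$ to $\e^\perp$. Choose $U\in\real^{q\times n}$ with orthonormal rows and $U\Phi L_0=\{\mathbf0\}$. Then $\Phi\h=\mathbf0$ implies $U\Phi\e\in-\sqrt d\rho\,U\Phi QK'$. The set on the right is now fixed, and $U\Phi\e$ is standard normal in $\real^q$. So the conditional probability is at most $(\sqrt d\rho)^q\vol_q(U\Phi QK')$.

By Carath\'eodory's theorem, $U\Phi QK'$ is covered by the simplices spanned by $\mathbf0$ and the images of at most $q$ elements of $W$. Those with fewer than $q$ have volume zero, and the others have volume at most $\|\Phi\|^q\|\w_1\wedge\dots\wedge\w_q\|$. Finally $\E\|\Phi\|^q\le C$.
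\end{proof}

\subsection{Proof of the main theorem}
Call an atom \emph{spoiled} if it belongs to a Gabriel face that has more than $n$ vertices or violates \eqref{eq:NS}.

\begin{proposition}\label{prop:spoiled}
If $n\ge r+1$ and $0<\theta<1$, then $\Prob(\a_1\text{ is spoiled})\le C_\theta N^n\rho^{\theta(n-r)}$.
\end{proposition}

\begin{proof}
Condition on $\a_1=\z$, and let $S\ni1$ be a Gabriel face with sphere $(\cc,R)$ and $k$ vertices. All of its atoms are near.

\emph{Curves.} Let $r=1$. By Lemma \ref{lem:band}(ii), $k=2\le n$. If $\vv_j\neq\mathbf0$, the point $\cc+\vv_j/\|\vv_j\|^2$ is equidistant from $\a_j$ and the two atoms of $S$. Hence $\tau\le\beta+1/\|\vv_j\|$, and $\|\vv_j\|\le C$. So $K$ lies in the image under $P$ of a fixed cube. By Lemma \ref{lem:wedge}, given the atoms, $S$ violates \eqref{eq:NS} with probability at most $C\rho^{n-1}$. The expected number of near atoms is at most $CN$, and the claim follows. From now on $r\ge2$.

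\emph{Step 1: Each vertex beyond the first $r+1$ is unlikely.} Choose $J\subset S\setminus\{1\}$ with $|J|=r$ to maximize $V_J=|\det(\bt_i)_{i\in J}|$. Almost surely $V_J>0$. Write $\bt=\sum_{i\in J}\zeta_i(\bt)\bt_i$ for $\bt\in T_\z$, and set
\[
F_J(\bt)=\|\bt\|^2-\sum_{i\in J}\zeta_i(\bt)\|\bt_i\|^2 .
\]
This function has Hessian $2I$ and depends only on $\z$ and the atoms of $J$. By maximality and Cramer's rule, $|\zeta_i(\bt_j)|\le1$ for $j\in S$. For these $j$ the equation of the sphere reads $\|\a_j-\z\|^2=2\langle\cc-\z,\a_j-\z\rangle$. By \eqref{eq:split}, the numbers $e_j=\|\bt_j\|^2-2\langle\cc-\z,\bt_j\rangle$ therefore satisfy $|e_j|\le C\beta^3$. Since $F_J(\bt_j)=e_j-\sum_{i\in J}\zeta_i(\bt_j)e_i$, every $j\in H:=S\setminus(J\cup\{1\})$ satisfies
\begin{equation}\label{eq:extra}
\a_j\text{ is near and }|F_J(\bt_j)|\le C\beta^3 .
\end{equation}
For a fixed index set $J$, given its atoms, the events \eqref{eq:extra} for $j\notin J\cup\{1\}$ are independent. Each has probability at most $C\beta^{r+1}$ by Lemma \ref{lem:band}. If $k>n$, then $|H|\ge n-r$. A union bound over $J$ and $n-r$ further indices shows that $\a_1$ lies in a Gabriel face with more than $n$ vertices with probability at most
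\begin{equation}\label{eq:large}
C(m\beta^r)^r(m\beta^{r+1})^{n-r}=CN^n\beta^{n-r}.
\end{equation}

\emph{Step 2: The probability over $\Phi$.} Fix the atoms, suppose $k\le n$, and put $q=n-k+1$. In an orthonormal basis adapted to $T_\z\oplus T_\z^\perp$, let $\mathcal B$ be the centered box with half-width $1/\beta$ in the $r$ tangent directions and $1$ in the normal directions. If $\a_j$ is near, \eqref{eq:split} gives $\uu_j:=(\a_j-\z)/\beta^2\in C\mathcal B$, and for $j\notin S$ we have $\vv_j=2(\beta^2/\pi_j)P\uu_j$. If $\a_j$ is not near, then
\[
\pi_j\ge\|\a_j-\z\|^2-2\beta\|\a_j-\z\|\ge\tfrac12\|\a_j-\z\|^2,
\]
so $\vv_j\in CP\mathcal B$. Hence $K\subset\conv(\{\mathbf0\}\cup W)$, where $W$ consists of the $\vv_j$ of the near atoms and the projections of the $2^d$ vertices of $C\mathcal B$.

The box $\mathcal B$ is a cube stretched by $1/\beta$ in $r$ directions. So any $r+q$ vectors of $C\mathcal B$ span a volume of order at most $\beta^{-r}$. Let $P_J$ project onto the orthogonal complement of $\{\a_i-\z:i\in J\}$, so that $P=PP_J$. For $\w_1,\dots,\w_q\in C\mathcal B$,
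\[
\Big\|\bigwedge_{l=1}^qP\w_l\Big\|\le\Big\|\bigwedge_{l=1}^qP_J\w_l\Big\|
=\frac{\big\|\bigwedge_{i\in J}(\beta^2\uu_i)\wedge\w_1\wedge\dots\wedge\w_q\big\|}{\big\|\bigwedge_{i\in J}(\a_i-\z)\big\|}
\le\frac{C\beta^{r}}{V_J}.
\]
Thus the thinness of the face enters only to the first power, whatever $q$ is. By Lemma \ref{lem:wedge}, $S$ violates \eqref{eq:NS} with probability at most $C\rho^q(\beta^r/V_J)\sum_I\prod_{j\in I}(\beta^2/\pi_j)$. Here $I$ ranges over the sets of at most $q$ near atoms outside $S$, including the empty set. Since $\min(1,\sum X_i)\le\sum X_i^\theta$ for $X_i\ge0$, this probability is also at most
\begin{equation}\label{eq:face}
C\rho^{\theta q}\Big(\frac{\beta^r}{V_J}\Big)^{\theta}\sum_I\prod_{j\in I}\Big(\frac{\beta^2}{|\pi_j|}\Big)^{\theta}.
\end{equation}

\emph{Step 3: The average over the atoms.} We sum \eqref{eq:face} over all Gabriel faces containing $1$ and take expectations. Fix disjoint index sets $J,H,I\subset\{2,\dots,m\}$ with $|J|=r$, $|H|=k-1-r$ and $|I|\le q$, and let $S=\{1\}\cup J\cup H$. We retain only these constraints: all the atoms involved are near; \eqref{eq:extra} holds on $H$; and the atoms of $S$ are affinely independent with circumradius at most $\beta$.

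Integrate first over the atoms of $I$. Given the atoms of $S$ the sphere is fixed, and Lemma \ref{lem:band} gives $\Prob(\a_j\text{ near},\,|\pi_j|\le s\beta^2)\le C\beta^r\min(s,1)$. As $\theta<1$, each $j\in I$ contributes a factor
\[
\E\big[(\beta^2/|\pi_j|)^\theta;\ \a_j\text{ near}\big]\le C_\theta\beta^r .
\]
Next, each atom of $H$ contributes a factor $C\beta^{r+1}$, by Step 1. Last, the atoms of $J$ contribute
\[
\E\big[(\beta^r/V_J)^\theta;\ \text{all of them near}\big]\le C_\theta\beta^{r^2}.
\]
This holds because $|\det|^{-\theta}$ is locally integrable on $\real^{r\times r}$: the absolute determinant is the product of the distances of each column from the span of the previous ones.

There are at most $m^{r+|H|+|I|}$ choices of index sets of given sizes, and $r+|H|+q=n$. Using $N\ge1$ and $\beta\le\rho\le1$, their total contribution is at most
\[
C_\theta\,\rho^{\theta q}N^r(N\beta)^{|H|}N^{|I|}\le C_\theta N^n\rho^{\theta(q+|H|)}=C_\theta N^n\rho^{\theta(n-r)} .
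\]
Summing over the boundedly many sizes and adding \eqref{eq:large} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\z\in\M$ let
\[
\gamma(\z)=\inf_{\a\in\M\setminus\{\z\}}\frac{\|\Phi(\a-\z)\|}{\|\Phi\|\,\|\a-\z\|},
\]
which does not depend on $m$. We first recall Whitney's projection argument. A fixed set of unit vectors with zero $n$-dimensional Hausdorff measure almost surely misses $\ker\Phi$. Indeed, the probability that $\|\Phi\|\le\Lambda$ and $\ker\Phi$ meets a ball of radius $s$ about a unit vector is at most $C(\Lambda s)^n$, and one sums this over a cover. The unit secant and tangent vectors of $\M$ form a compact set of Hausdorff dimension at most $2r$. Those based at a fixed $\z$ form a compact set of dimension at most $r$. Hence $\inf_\z\gamma(\z)>0$ almost surely if $n\ge2r+1$. If $n\ge r+1$, then $\gamma(\z)>0$ almost surely for each $\z$.

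We work on the event of Lemma \ref{lem:gabriel}, whose probability tends to one. Call $\z\in\M$ \emph{good} if $\gamma(\z)\ge4/\log m$ and $B(\z,3\beta)$ contains no spoiled atom. We claim that an $\alpha$-local code $\x^*$ is recovered whenever $\y=\A\x^*$ is within $\alpha$ of a good point $\z$.

To see this, let $S$ be a Gabriel face supporting $\x^*$, with center $\cc$. Its atoms lie in $B(\z,3\beta)$, so $|S|\le n$ and \eqref{eq:NS} holds. By Lemma \ref{lem:anchor}, an anchor $\p$ of either kind is within $\beta$ of an atom $\a_l$ with $\|\Phi(\a_l-\y)\|\le\beta\|\Phi\|$. Then $\|\a_l-\z\|\le2\beta/\gamma(\z)\le\rho/2$, and
\[
\|\p-\cc\|\le\|\p-\a_l\|+\|\a_l-\z\|+\|\z-\y\|+\|\y-\cc\|\le\rho/2+3\beta\le\rho .
\]
Theorem \ref{thm:nsp} and Lemma \ref{lem:anchor} give the claim.

(a) Since $n-r>r$, we can fix $\theta<1$ with $\theta(n-r)>r$. By Proposition \ref{prop:spoiled}, the expected number of spoiled atoms is at most $m^{1-\theta(n-r)/r+o(1)}$, which tends to zero. So with probability tending to one every point of $\M$ is good. By Lemma \ref{lem:anchor}, the point $\A\x^*$ of an $\alpha$-local code is within $\alpha$ of an atom. Every such code is therefore recovered and has at most $n$ nonzero entries. The sparsity statement concerns only the atoms, so we may take $n=2r+1$ in it.

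(b) The failure fraction is at most
\[
\mu\{\z:\gamma(\z)<4/\log m\}+C\beta^r\,\#\{\text{spoiled atoms}\}.
\]
The expectation of the first term tends to zero by Fubini's theorem and dominated convergence. With $\theta=1/2$, that of the second is at most $CN^{n+1}\rho^{1/2}$, which also tends to zero.
\end{proof}

\subsection{Application: Sparse coding}\label{sec:app}
For a data point $\z$ and $\lambda>0$, the encoder of \cite{source} is designed to solve
\begin{equation}\label{eq:pen}
\min_{\x\in\Delta^m}\ \tfrac12\|\z-\A\x\|^2+\lambda\sum_jx_j\|\z-\a_j\|^2 .
\end{equation}
The solutions are known to be supported on Delaunay simplices \cite{abadie,mmt}. We need a quantitative form of this fact.

\begin{lemma}\label{lem:pen}
For $\z\in\M$, every solution $\x$ of \eqref{eq:pen} is $(1+\frac1{2\lambda})\varepsilon$-local. The point $f(\z)=\A\x$ does not depend on the choice of solution, $f$ is continuous, and $\|f(\z)-\z\|\le\varepsilon$.
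\end{lemma}

\begin{proof}
Put $\y=\A\x$ and $\cc=\z+(\z-\y)/(2\lambda)$. The $j$th partial derivative of the objective is $\lambda\|\a_j-\cc\|^2$ plus a term independent of $j$. So $\x$ is supported on the atoms closest to $\cc$. If $R$ is their distance from $\cc$, then
\[
\|\cc-\z\|+\|\z-\y\|=\|\cc-\y\|\le R\le\|\cc-\z\|+\varepsilon .
\]
This gives $\|\z-\y\|\le\varepsilon$ and $R\le(1+\frac1{2\lambda})\varepsilon$. Let $\x',\y',\cc'$ correspond to a point $\z'$. Then $\sum_j(x_j-x_j')(\|\a_j-\cc\|^2-\|\a_j-\cc'\|^2)\le0$, that is, $\langle\y-\y',\cc-\cc'\rangle\ge0$. Substituting for $\cc$ and $\cc'$ yields $\|\y-\y'\|\le(1+2\lambda)\|\z-\z'\|$.
\end{proof}

Since $\varepsilon=o(\alpha)$ with probability tending to one, Theorem \ref{thm:main}(a) applies to these solutions. When $d>2r$, this sharpens the sparsity bound $d+1$ of \cite{abadie,mmt} for sampled manifolds.

\begin{corollary}
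Fix $\lambda>0$. With probability tending to one, for all $\z\in\M$ simultaneously, every solution $\x$ of \eqref{eq:pen} has at most $2r+1$ nonzero entries and is recovered from $2r+1$ Gaussian measurements of $\A\x$.
\end{corollary}

\section{Lower Bounds}
In this section $\Phi$ is any matrix and a decoder is any map from $\real^n$ to $\Delta^m$. Both may be chosen after seeing the atoms. A code counts as recovered if the decoder returns it. The examples can be placed in any larger ambient space.

\begin{theorem}\label{thm:lower}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] There is an $r$-dimensional $\M\subset\real^{2r+1}$ such that, with probability tending to one, no matrix with $n\le2r$ rows and no decoder recover all $\alpha$-local codes.
\item[(b)] Let $\mu$ be uniform on the unit sphere $\M\subset\real^{r+1}$, and let $\eta>0$. With probability tending to one, every matrix with $n\le r$ rows and every decoder have failure fraction at least $\frac12-\eta$.
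\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event $\varepsilon\le C(m^{-1}\log m)^{1/r}$. Let $f$ be the map of Lemma \ref{lem:pen} with $\lambda=1$. For large $m$, every $f(\z)$ has an $\alpha$-local code. In both parts $\ker\Phi$ contains a unit vector $\uu$.

(a) Let $\M$ be the union of two disjoint round $r$-spheres $\M_1,\M_2$ with linking number $\pm1$. This means that the map $(\z_1,\z_2)\mapsto(\z_1-\z_2)/\|\z_1-\z_2\|$ from $\M_1\times\M_2$ to the unit sphere of $\real^{2r+1}$ has degree $\pm1$. Once $2\varepsilon$ is less than the distance between $\M_1$ and $\M_2$, replacing $\z_i$ by $f(\z_i)$ gives a homotopic map, which must be onto. Hence $f(\z_1)-f(\z_2)$ is a nonzero multiple of $\uu$ for some $\z_1,\z_2$. The two codes are different and have the same measurements.

(b) Choose $s>0$ so that the cap $\{\z\in\M:\langle\z,\uu\rangle\ge s\}$ has measure at least $\frac12-\eta$. Let $\z$ be in the cap and let $\z'$ be its reflection in $\uu^\perp$. Let $\Pi$ project onto $\uu^\perp$, and parametrize the lower hemisphere by $g(\w)=\w-\sqrt{1-\|\w\|^2}\,\uu$. For small $\varepsilon$, the continuous map
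\[
\w\mapsto\Pi f(\z)+\w-\Pi f(g(\w))
\]
sends $B(\Pi\z,2\varepsilon)\cap\uu^\perp$ into itself. By Brouwer's theorem it has a fixed point $\w$. The points $f(\z)$ and $f(g(\w))$ then have the same measurements. They lie within $C_s\varepsilon\le\alpha$ of $\z$ and $\z'$ respectively, and they are different because $\|\z-\z'\|\ge2s$. The decoder errs on one of their codes. So $\z$ or $\z'$ is counted in the failure fraction, for every $\z$ in the cap.
\end{proof}

\section{Conclusion}
Exact Delaunay recovery by weighted $\ell_1$ minimization does not require observing the whole data point. For atoms sampled from an $r$-dimensional manifold, one linear program recovers all local codes from $2r+1$ measurements, and recovers them outside a vanishing fraction of the manifold from $r+1$. No method does better on every manifold. These two statements are asymptotic, and the number of atoms they require may depend on the manifold and on $d$, whereas Theorem \ref{thm:general} holds for every finite dictionary. Sharp measurement counts for noisy observations and for learned atoms are not addressed here.

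\end{document}
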